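# The Iteration Complexity of Local Search for the Non-convex Robust Classification Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Takeda, Mitsugi and Kanamori (2012) proposed a local search for their non-convex robust classification model and proved that it stops for every tolerance $\epsilon>0$. We determine how far this guarantee can be improved for $\epsilon\le1$. In dimension $d$, the search stops within $O(d/\epsilon^2)$ iterations, however ill-conditioned the uncertainty set is. Extended $\nu$-SVM with small $\nu$ attains this order for all $d\ge4$. For extended Fisher discriminant analysis, the worst case is $\Theta(d/\epsilon)$ when $d\ge2$ and $\epsilon\le1/100$. With an $L_p$-norm, $1\le p<\infty$, $p\ne2$, the worst case at $\epsilon=1/20$ is at least exponential in $d$. From a random start, the Euclidean search takes at most $(\log d+O(1))/\log(1+\epsilon^2)$ iterations in expectation. When $d\to\infty$ and $\epsilon=d^{-o(1)}$, this is optimal, including the leading constant, among all randomized methods that access a general uncertainty set only through the same subproblem.

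## 1. Introduction

Several standard binary classifiers can be obtained by enclosing each class in a convex set and separating the two sets as well as possible. Takeda et al. (2012) formalized this as the *robust classification model* (RCM),
$$\max_{\|w\|=1} g(w),\qquad g(w)=\min_{x\in\mathcal U}x^\top w, \tag{1}$$
where $\mathcal U=\mathcal U_+\ominus\mathcal U_-=\{x_+-x_-\mid x_\pm\in\mathcal U_\pm\}\subset\mathbb R^d$. The problem is non-convex when $0\in\mathrm{int}(\mathcal U)$. This case contains the non-convex range of extended $\nu$-SVM, or E$\nu$-SVM (Perez-Cruz et al., 2003). It also contains extensions of the minimax probability machine (MPM) and Fisher discriminant analysis (FDA).

Building on Perez-Cruz et al. (2003) and Takeda and Sugiyama (2008), Takeda et al. treat this case by repeatedly linearizing the norm constraint. Their Theorem 5.2 states that some step eventually has length at most $\epsilon$. Our aim is to find out how long this takes.

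After a change of variables, the search is the generalized power method (Journée et al., 2010), also studied as iterated linear optimization (Felzenszwalb et al., 2021). The known analysis gives $O(1/\epsilon^2)$ iterations times a factor that measures the initial optimality gap. Bounds in terms of that gap are known to be tight for the difference-of-convex algorithm (Abbaszadehpeivasti et al., 2024; Gratton & Toint, 2026) and for smooth non-convex minimization (Carmon et al., 2020). For the latter, the exponent two is optimal even in a large enough fixed dimension (Zhou et al., 2026; Ou et al., 2027). In RCM, however, the gap factor is unbounded for fixed $d$, so these results do not determine the worst case over uncertainty sets.

Our first contribution is that worst case. The squared distances between successive iterates sum to at most $8d$ for every $\mathcal U$. The resulting bound $O(d/\epsilon^2)$ is attained by E$\nu$-SVM with small $\nu$ for all $d\ge4$ and $\epsilon\le1$. For one ellipsoid, $d\ge2$ and $\epsilon\le1/100$, the answer is $\Theta(d/\epsilon)$. No bound polynomial in $d$ and $1/\epsilon$ holds for any other $L_p$-norm with $1\le p<\infty$.

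Our second contribution concerns all methods that access a general $\mathcal U$ only through the linearized subproblem. Let $d\to\infty$ and $\epsilon=d^{-o(1)}\le1$. The best deterministic method needs $(1+o(1))d$ subproblems in the worst case. The best randomized method needs
$$(1+o(1))\,\frac{\log d}{\log(1+\epsilon^2)}$$
in expectation, and the original search from a uniformly random start achieves this. Earlier lower bounds for related oracles address convex minimization (Lan, 2013; Grimmer & Liu, 2026) or the approximation of a leading eigenvector (Simchowitz et al., 2018). Ours applies to merely passing a stationarity test.

Section 2 proves the general upper bound, and Section 3 treats particular classifiers. Section 4 analyzes a random start. Section 5 gives the lower bounds for all methods, and Section 6 lists what remains open.

## 2. Local Search for Non-convex RCM

### 2.1. Problem Settings

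Throughout, $d\ge2$, $0<\epsilon\le1$, and $\mathcal U$ is compact and convex with $0\in\mathrm{int}(\mathcal U)$. Every such set occurs in (1), with $\mathcal U_\pm=\pm\mathcal U/2$. The *subproblem at* $v\ne0$ is
$$\max_w\ g(w)\quad\text{s.t.}\quad v^\top w=1. \tag{2}$$

**Algorithm 2.1** (Takeda et al., 2012, Algorithm 5.1). Start from a unit vector $w_0$. For $t=0,1,\dots$, take any solution $\widehat w_t$ of (2) at $v=w_t$. Stop if $\|\widehat w_t-w_t\|\le\epsilon$. Otherwise set $w_{t+1}=\widehat w_t/\|\widehat w_t\|$.

Let $N$ be the number of subproblems that fail the stopping test, so that $N+1$ are solved in all. We write
$$\tau=\log(1+\epsilon^2),\qquad q=e^{-\tau/2}=(1+\epsilon^2)^{-1/2}.$$

### 2.2. Properties of the Iterates

Define
$$\mathcal K=\{z\mid g(z)\ge-1\},\qquad h(v)=\max_{z\in\mathcal K}v^\top z,\qquad R=\max_{z\in\mathcal K}\|z\|.$$
The set $\mathcal K$ is the polar of $-\mathcal U$. Hence any convex body with $0$ in its interior can serve as $\mathcal K$. We call a maximizer of $v^\top z$ over $\mathcal K$ an *answer* at $v$.

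If $w$ is feasible for (2), then $z=w/|g(w)|$ lies in $\mathcal K$ and $v^\top z=1/|g(w)|$. So (2) has value $-1/h(v)$, and its solutions are the vectors $\widehat w=z/h(v)$ with $z$ an answer. For a unit vector $v$,
$$\|\widehat w-v\|=\tan\angle(v,z).$$

Let $z_{t+1}$ be the answer used at $w_t$, so that $w_{t+1}=z_{t+1}/\|z_{t+1}\|$. Put $\theta_t=\angle(w_t,z_{t+1})$ and $c_t=\cos\theta_t>0$. The test fails exactly when $c_t<q$.

**Lemma 2.2.** *For $s>t$,*
$$\|z_s\|\ge\frac{h(w_t)}{c_t\cdots c_{s-1}},\qquad w_t^\top w_s\le c_t\cdots c_{s-1}.$$

*Proof.* The first inequality follows by iterating
$$h(w_{t+1})\ge\|z_{t+1}\|=h(w_t)/c_t. \tag{3}$$
The second then follows from $w_t^\top z_s\le h(w_t)$. □

The first inequality gives the usual gap-dependent bound
$$N\le\frac2\tau\log\frac{R}{h(w_0)}. \tag{4}$$
The second says that iterates far apart in time are nearly orthogonal or obtuse. At most $2d$ unit vectors can have pairwise non-positive inner products (Rankin, 1955). A weighted, approximate version of this fact removes the gap from (4).

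**Theorem 2.3.** *For every $\mathcal U$, every start and every choice of solutions,*
$$\sum_{t<N}\|w_{t+1}-w_t\|^2\le8d,\qquad N\le\frac{4d}{1-q}\le\frac{14d}{\epsilon^2}.$$

*Proof.* Let all indices range over $\{0,\dots,n-1\}$ for a finite $n\le N$. Put $a_t=1-c_t$, $S=\sum_ta_t$ and $G_{ts}=w_t^\top w_s$. The matrix $M=\sum_ta_tw_tw_t^\top$ has trace $S$. Therefore
$$\frac{S^2}d\le\mathrm{tr}(M^2)+\Big\|\sum_ta_tw_t\Big\|^2=\sum_{t,s}a_ta_s(G_{ts}^2+G_{ts}).$$

For $s\ge t$ let $P_{ts}=c_t\cdots c_{s-1}$, with $P_{tt}=1$. Then $G_{ts}^2+G_{ts}\le2P_{ts}$. Indeed, the left side is non-positive if $G_{ts}\le0$, and Lemma 2.2 applies otherwise. Moreover, $a_sP_{ts}=P_{ts}-P_{t,s+1}$, so $\sum_{s\ge t}a_sP_{ts}\le1$. It follows that
$$\frac{S^2}d\le4\sum_ta_t\sum_{s\ge t}a_sP_{ts}\le4S.$$
Thus $S\le4d$. Finally, $\|w_{t+1}-w_t\|^2=2a_t$ and $a_t>1-q\ge(1-2^{-1/2})\epsilon^2$. □

## 3. Worst Cases for Existing Classifiers

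Table 1 summarizes this section. The constants hidden in $\Theta$ are absolute.

*Table 1.* Worst-case value of $N$.

| Model | Norm | $N$ | Range |
|---|---|---|---|
| Any $\mathcal U$; E$\nu$-SVM | $L_2$ | $\Theta(d/\epsilon^2)$ | $d\ge4$, $\epsilon\le1$ |
| One ellipsoid (extended FDA) | $L_2$ | $\Theta(d/\epsilon)$ | $d\ge2$, $\epsilon\le1/100$ |
| E$\nu$-SVM | $L_p$, $1\le p<\infty$, $p\ne2$ | at least $\lfloor e^{c_pd}/2\rfloor$, $c_p>0$ | $\epsilon\le1/20$ |

### 3.1. E$\nu$-SVM

E$\nu$-SVM on $m$ samples is RCM with reduced convex hulls as $\mathcal U_\pm$ (Takeda et al., 2012, Section 3.1). For $\nu=2/m$ these are the ordinary convex hulls of the two classes.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $d\ge4$, $\epsilon\le1$ and start $w_0$, some E$\nu$-SVM instance with $m=O(d^2/\epsilon^2)$ and $\nu=2/m$ has $N\ge cd/\epsilon^2$ for every choice of solutions.*

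We first show how to turn a prescribed trajectory into training data.

**Lemma 3.2.** *Suppose that $z_0,\dots,z_n$ and $v_0,\dots,v_{n-1}$ in $\mathbb R^d$ satisfy*
$$v_t^\top z_{t+1}>\max\{0,\ v_t^\top z_s\}\qquad(t<n,\ s\ne t+1). \tag{5}$$
*Then some non-convex E$\nu$-SVM instance with $m=4d(n+1)$ and $\nu=2/m$ has $z_{t+1}$ as its only answer at $v_t$, for every $t<n$.*

*Proof.* Let $e_1,\dots,e_d$ be the standard basis. Define $\mathcal K$ by
$$(v_t\pm\eta e_i)^\top z\le(v_t\pm\eta e_i)^\top z_{t+1},\qquad\pm e_i^\top z\le1/\eta\qquad(t<n,\ i\le d).$$
For small $\eta>0$, every $z_s$ lies in $\mathcal K$ and all right-hand sides are positive. Averaging a $\pm$ pair gives $v_t^\top z\le v_t^\top z_{t+1}$. Equality forces both inequalities of each pair to be tight, and hence $z=z_{t+1}$.

Rescale the $2d(n+1)$ inequalities to the form $x_j^\top z\ge-1$. Take the samples $(x_j/2,+1)$ and $(-x_j/2,-1)$. Then $\mathcal U=\mathrm{conv}\{x_j\}$, and this set produces $\mathcal K$. Since $\mathcal K$ is bounded, $0\in\mathrm{int}(\mathcal U)$. □

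Call $z_0,\dots,z_n$ an *$\epsilon$-chain of length $n$* if (5) holds with $v_t=z_t$ and $\tan\angle(z_t,z_{t+1})>\epsilon$ for all $t<n$. We obtain long chains from a lattice version of the classical Koch-type curves (Whitney, 1935; Assouad, 1983).

**Lemma 3.3.** *For each integer $k\ge0$ there is a self-avoiding lattice path in $\mathbb Z^3$ whose unit-speed parametrization $\gamma:[0,400^k]\to\mathbb R^3$ satisfies $\|\gamma(t)\|\le2\cdot20^k$ and*
$$\|\gamma(s)-\gamma(t)\|^2\ge|s-t|/3200\qquad\text{whenever }|s-t|>2.$$

*Proof.* Consider an axis-parallel lattice segment, identified with $[0,20]$. A *detour* of size $j\le80$ replaces its unit edge $[i,i+1]$ as follows. Walk $j$ steps outward along a square spiral in the $9\times9$ grid centered at $i$ and orthogonal to the segment. Take one step parallel to the segment, and retrace the spiral back to $i+1$. Detours of sizes $80,80,30$ at $i=7,9,11$ turn the segment into a self-avoiding path with $400$ edges.

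Start with one edge at the origin. Repeat $k$ times the operation of scaling by $20$ and inserting these detours into each scaled edge. The detours stay within sup-distance $4$ of the midpoint of their edge. That midpoint is at sup-distance at least $10$ from all other scaled edges. So the path remains self-avoiding.

For $0\le j\le k$, the stage-$(k-j)$ path, drawn at the final scale, has edges of length $20^j$. Each corresponds to a time interval of length $400^j$. During that interval, $\gamma$ stays within sup-distance $4\sum_{i<j}20^i<20^j/4$ of the edge. The case $j=k$ bounds $\|\gamma\|$.

If $|s-t|>2$, choose $j$ with $2\cdot400^j<|s-t|\le2\cdot400^{j+1}$. The two corresponding edges are neither equal nor consecutive. They are therefore disjoint edges of $20^j\mathbb Z^3$, at sup-distance at least $20^j$. Hence $\|\gamma(s)-\gamma(t)\|^2\ge400^j/4\ge|s-t|/3200$. □

*Proof of Theorem 3.1.* We build a chain in $\mathbb R^4$ and then join copies of it.

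Let $H=6400$, and suppose first that $\epsilon\le1/(4H)$. Choose the largest $k$ for which $\delta:=1/(4H\cdot20^k)\ge\epsilon$. The points $p_t=H\gamma(t/H)$, for integers $0\le t\le T:=H\cdot400^k$, are distinct lattice points with $\|p_{t+1}-p_t\|=1$ and $\|\delta p_t\|\le1/2$. Put
$$u_t=\Big(\delta p_t,\sqrt{1-\delta^2\|p_t\|^2}\Big),\qquad y_t=e^{\delta^2t}u_t.$$
The $u_t$ are unit vectors, and
$$\delta^2\|p_s-p_t\|^2\le\|u_s-u_t\|^2\le\tfrac43\delta^2\|p_s-p_t\|^2.$$
Fix $t<T$. Using $u_t^\top u_s=1-\|u_s-u_t\|^2/2$, we find:

- $u_t^\top y_{t+1}\ge e^{\delta^2(t+1)}(1-2\delta^2/3)>e^{\delta^2t}$.
- For $s\le t$, we have $u_t^\top y_s\le e^{\delta^2t}$.
- For $s>t+2H$, Lemma 3.3 gives $\|p_s-p_t\|^2\ge2(s-t)$. Thus $u_t^\top u_s\le e^{-\delta^2(s-t)}$, and again $u_t^\top y_s\le e^{\delta^2t}$.

All maximizers of $s\mapsto u_t^\top y_s$ therefore lie in $(t,t+2H]$. Starting at $0$, move repeatedly to the largest maximizer until $T$ is reached. The visited $y_t$ satisfy the strict inequalities (5). Their directions are at distance at least $\delta$ from one another, so they form an $\epsilon$-chain. Its length is at least
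$$T/(2H)\ge c_0/\epsilon^2,\qquad c_0=\tfrac12(80H)^{-2}.$$
If $1/(4H)<\epsilon\le1$, the pair $e_1,\ 2e_1+3e_2$ is an $\epsilon$-chain of length $1\ge c_0/\epsilon^2$.

Now let $z_0,\dots,z_n$ and $z'_0,\dots,z'_{n'}$ be $\epsilon$-chains in orthogonal subspaces. We claim that for large $\Lambda$,
$$z_0,\dots,z_{n-1},\quad z_n+z'_0,\quad\Lambda z'_1,\dots,\Lambda z'_{n'}$$
is an $\epsilon$-chain of length $n+n'$. Condition (5) is inherited at every term other than the middle one. At the middle term, the successor has inner product $\Lambda z_0'^\top z_1'>0$. This exceeds the inner products with all later terms, and for large $\Lambda$ it exceeds the remaining ones. The two angles at the middle term can only increase, and the other angles are unchanged. This proves the claim.

Join $\lfloor d/4\rfloor\ge d/7$ copies, rotate the first vector to the direction $w_0$, and apply Lemma 3.2. This gives the theorem with $c=c_0/7$. The chain has length at most $14d/\epsilon^2$ by Theorem 2.3, which bounds $m$. □

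### 3.2. Extended Fisher Discriminant Analysis

Extended FDA uses an ellipsoid $\mathcal U=\{b+\Sigma^{1/2}u\mid\|u\|\le\zeta\}$, where $b$ is the difference of the class means. When $0\in\mathrm{int}(\mathcal U)$, the matrix $A=\zeta^2\Sigma-bb^\top$ is positive definite and
$$\mathcal K=\{z\mid z^\top Az-2b^\top z\le1\}.$$

**Theorem 3.4.** *If $\mathcal U$ is an ellipsoid, then $N\le Cd/\epsilon$ for an absolute constant $C$. For every $d\ge2$, $\epsilon\le1/100$ and start $w_0$, some ellipsoid gives $N\ge(d-1)/(100\epsilon)$.*

Call $z\in\mathrm{bd}(\mathcal K)$ *$s$-critical* if the tangent of the angle between $z$ and the outer normal $Az-b$ is less than $s$. In the spirit of Yomdin (1983), we show that the norms of such points cluster around few values. The tool is Koebe's quarter theorem: if $\psi$ is injective and holomorphic on the disc with center $a$ and radius $\rho$, then its image contains the disc with center $\psi(a)$ and radius $\rho|\psi'(a)|/4$. Applying it to an inverse branch follows Smale (1981).

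**Lemma 3.5.** *Let $0<s\le1/50$. A finite set of $s$-critical points whose values $\log\|z\|^2$ differ pairwise by more than $s^2/5$ has at most $602d/s$ elements.*

*Proof.* The hypotheses are strict inequalities. After perturbing $b$ and sliding the points along their rays, we may assume that $b$ is orthogonal to no eigenspace of $A$. The rational function
$$\phi(\lambda)=\frac{1+b^\top(A-\lambda I)^{-1}b}{\lambda}$$
then has its poles exactly at $0$ and at the eigenvalues of $A$, and $\phi(\infty)=0$. Its degree is at most $d+1$, so it has at most $2d$ critical points. Let $V$ consist of $0$ and its finite critical values.

Let $z$ be $s$-critical and $r=\|z\|$. Write $Az-b=\mu z+y$ with $\mu>0$, $y\perp z$ and $\|y\|\le s\mu r$. Set
$$\lambda=\mu(1+\mathrm is),\qquad Q=(A-\lambda I)^{-1},\qquad u=(A-\lambda I)z-b=y-\mathrm is\mu z.$$
Let $D$ be the distance from $\lambda$ to the nearest pole. Then $D\ge s\mu$, $\|Q\|\le1/D$, $\|u\|\le\sqrt2s\mu r$ and $Qb=z-Qu$. With transposes taken without conjugation, the equation $z^\top Az-2b^\top z=1$ gives
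$$\lambda(\phi(\lambda)-r^2)=u^\top Qu.$$
Differentiating the definition of $\phi$ gives
$$\lambda\phi'(\lambda)=(Qb)^\top Qb-\phi(\lambda)=r^2-\phi(\lambda)-2z^\top Qu+(Qu)^\top Qu.$$
Since $|\lambda|\ge\mu$, these identities imply
$$|\phi(\lambda)-r^2|\le\frac{2s^2\mu r^2}D\le2sr^2,\qquad D|\phi'(\lambda)|\le(2s+2\sqrt2+2)sr^2\le5sr^2.$$

Let $\rho$ be the distance from $\phi(\lambda)$ to $V$. If $\rho>0$, then $\phi$ is an unbranched covering over the open disc with center $\phi(\lambda)$ and radius $\rho$. Its inverse branch through $\lambda$ is therefore injective and holomorphic on that disc. The image contains no pole of $\phi$, so Koebe's theorem gives $\rho\le4D|\phi'(\lambda)|\le20sr^2$.

Thus $|r^2-\omega|\le22sr^2$ for some $\omega\in V$, and $\omega\ne0$ because $22s<1$. Consequently $\log r^2$ lies in one of at most $2d$ fixed intervals of length $\log\frac{1+22s}{1-22s}\le60s$. Each interval contains at most $1+300/s$ of the given values. □

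*Proof of Theorem 3.4.* By Theorem 2.3, only $O(d)$ iterations have $\tan\theta_t\ge1/50$. For $s=2^{-j}/50$, $j\ge0$, consider the iterations with $s/2\le\tan\theta_t<s$. The outer normal at $z_{t+1}$ has direction $w_t$, so these answers are $s$-critical. By (3), their values $\log\|z_{t+1}\|^2$ differ pairwise by at least $\log(1+s^2/4)>s^2/5$. There are at most $602d/s$ of them by Lemma 3.5. Summing over $s>\epsilon$ proves the upper bound.

For the lower bound, put $\delta=100\epsilon\le1$, $b=0$ and $A=\mathrm{diag}(e^{-2\delta k})_{k=0}^{d-1}$. The answer at $v$ is a positive multiple of $A^{-1}v$. So the search follows the directions of the vectors
$$y_t=\big(e^{-(k-\delta t)^2}\big)_{k=0}^{d-1},\qquad\|y_t\|^2\le1+\sqrt{\pi/2}<3.$$
If $\delta t<d-1$ and $k=\lfloor\delta t\rfloor$, Lagrange's identity gives
$$3\sin\theta_t\ge y_{t,k}\,y_{t+1,k+1}-y_{t,k+1}\,y_{t+1,k}=(e^{2\delta}-1)\,y_{t,k+1}\,y_{t+1,k}\ge2\delta e^{-4}>3\epsilon.$$
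Hence $N\ge(d-1)/\delta$. A rotation accommodates any $w_0$. □

By continuity, the example persists for small $b\ne0$. The theorem also covers extended MPM with proportional class covariances, since $\mathcal U$ is then an ellipsoid.

### 3.3. Other Norm Constraints

Takeda et al. (2012, Section 3.3) obtain a feature selection model by changing the norm. Under the constraint $\|w\|_p=1$, the analogue of Algorithm 2.1 solves (2) at the gradient of the norm,
$$J(w_t)=\big(\mathrm{sign}(w_{t,i})\,|w_{t,i}|^{p-1}\big)_i.$$
It normalizes and tests in the $L_p$-norm. Theorem 2.3 fails for all these variants.

**Theorem 3.6.** *For each $p\in[1,\infty)\setminus\{2\}$ there is $c_p>0$ with the following property. For every $d$, some E$\nu$-SVM instance and some start give $N\ge\lfloor e^{c_pd}/2\rfloor$ for the $L_p$ search with $\epsilon\le1/20$. The instance has $m=O(de^{c_pd})$ and $\nu=2/m$.*

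*Proof.* Put
$$\alpha_1=\frac13,\qquad\alpha_2=\frac1{1+2^{p-1}},\qquad\alpha=\frac{\alpha_1+\alpha_2}2,\qquad\kappa=\frac{(\alpha_1-\alpha_2)^2}4.$$
Then $1/6<\alpha\le5/12$ and $0<\kappa<1/36$. Let $c_p=\kappa^2/36$ and $n=\lfloor e^{c_pd}/2\rfloor$.

Take independent Bernoulli variables $\xi_{t,i}$ with mean $\sqrt\alpha$, and set
$$u_{t,i}=\alpha_1-\xi_{t,i}\xi_{t+1,i},\qquad v_{t,i}=\alpha_2-\xi_{t,i}\xi_{t+1,i}.$$
The entries of $u_t$ are $1/3$ or $-2/3$, and $v_t$ is a positive multiple of $J(u_t)$. Direct calculation gives
$$\mathbb E\,\frac{v_t^\top u_s}d=\begin{cases}\alpha^{3/2}-\alpha^2-\kappa>\kappa/3,&s=t+1,\\-\kappa,&s\ge t+2.\end{cases}$$
The fraction of coordinates with $u_{t,i}<0<u_{t+1,i}$ has mean $\alpha-\alpha^{3/2}>1/20+\kappa/3$.

For indices up to $n$, these are at most $2n^2$ averages, each of $d$ independent variables in $[-1,1]$. By Hoeffding's inequality, each deviates by $\kappa/3$ in a given direction with probability at most $e^{-\kappa^2d/18}$. Since $2n^2e^{-\kappa^2d/18}<1$, some outcome has all the fractions above $1/20$ and
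$$v_t^\top u_{t+1}>0\quad(t<n),\qquad v_t^\top u_s<0\quad(t+2\le s\le n).$$

For large $\Lambda$, the points $z_t=\Lambda^tu_t$ satisfy (5). On the instance of Lemma 3.2, the search therefore follows $w_t=u_t/\|u_t\|_p$. At each step, more than $d/20$ negative coordinates of $w_t$ become positive in $\widehat w_t$. Negative coordinates have the largest modulus in $w_t$, so each has $|w_{t,i}|^p\ge1/d$. Thus $\|\widehat w_t-w_t\|_p>20^{-1/p}\ge\epsilon$. □

## 4. Random Starting Points

We return to the Euclidean norm. For the ordinary power method, a random start leads to a factor $\log d$ (Kuczyński & Woźniakowski, 1992). That argument uses symmetry under $w\mapsto-w$. In RCM, the ratio $R/h(w_0)$ can be arbitrarily large on half of the sphere or more, so averaging (4) gives no uniform bound. We use Lemma 2.2 instead.

**Theorem 4.1.** *Let $w_0$ be uniform on the unit sphere, and let $t_0=\lceil\log(1024d)/\tau\rceil$. For every $\mathcal U$, every choice of solutions and every integer $k\ge1$,*
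$$\Pr\{N\ge t_0+k\}\le\tfrac43e^{-k(1-q)/64}.$$
*Consequently, $\mathbb E[N]\le(\log d+264)/\tau$.*

*Proof.* Let $E$ be the set of starts from which some run has $N\ge t_0+k$, and assume that it is nonempty. Fix one such run $\bar w_0,\bar w_1,\dots$ with $h(\bar w_0)\ge\frac12\sup_Eh$. Denote its answers by $\bar z_t$, and let $I=\{t_0+1,\dots,t_0+k\}$. By Lemma 2.2, every $v\in E$ satisfies
$$v^\top\bar w_t\le\frac{h(v)}{\|\bar z_t\|}\le2q^t\le\frac1{16\sqrt d}\qquad(t\in I). \tag{6}$$
It suffices to bound the probability $P$ that a uniform unit vector satisfies (6).

For a standard Gaussian vector $\xi$, put
$$F(\xi)=\sum_{t\in I}\max\{0,\xi^\top\bar w_t\}=\max_{S\subset I}\ \xi^\top\sum_{t\in S}\bar w_t.$$
Its mean is $k/\sqrt{2\pi}>3k/8$. By Lemma 2.2, its Lipschitz constant $L$ satisfies
$$L^2\le\max_{S\subset I}\Big\|\sum_{t\in S}\bar w_t\Big\|^2\le\sum_{s,t\in I}q^{|s-t|}\le\frac{2k}{1-q}.$$
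If $\xi/\|\xi\|$ satisfies (6) and $\|\xi\|\le2\sqrt d$, then $F(\xi)\le k/8$. These two events are independent, and the second has probability at least $3/4$. Gaussian concentration states that $\Pr\{F\le\mathbb EF-x\}\le e^{-x^2/(2L^2)}$ (Ledoux, 2001). Taking $x=k/4$ gives $\frac34P\le e^{-k(1-q)/64}$.

Summing the tail and using $1-q\ge\tau/3$, we obtain $\mathbb E[N]\le t_0+256/\tau\le(\log d+264)/\tau$. □

## 5. Lower Bounds for All Solution Methods

One might try to speed up the search by momentum, restarts or other choices of linearization points. We model all such schemes as follows. A *method* adaptively chooses unit vectors $v_1,v_2,\dots$. For each, it receives the value and an exact solution $\widehat w$ of (2), or equivalently an answer. It has no other access to $\mathcal U$. It succeeds when $\|\widehat w-v_t\|\le\epsilon$, and $N$ counts the calls before the first success.

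In both lower bounds below, the subproblems counted have unique solutions. The bounds therefore hold for every solver of (2).

### 5.1. Deterministic Methods

We use a resisting oracle in the sense of Nemirovsky and Yudin (1983).

**Theorem 5.1.** *Every deterministic method has $N\ge d-1$ on some $\mathcal U$. Some deterministic method has $N\le d+1+2\log d/\tau$ on every $\mathcal U$.*

*Proof.* For the upper bound, query the $d+1$ vertices of a regular simplex inscribed in the unit sphere. The simplex has inradius $1/d$, so the best vertex has $h\ge R/d$. Start Algorithm 2.1 there and apply (4).

For the lower bound, we maintain $\mathcal K$ as the convex hull of finitely many balls, beginning with the unit ball. All past queries will have unique answers that fail the test. Repeated queries need no action.

Given a new query $v_t$ with $t\le d-1$, choose an answer $y$ lying on one of the balls. Each earlier $v_i$ is maximized over that ball at a different point, so $v_i^\top y<h(v_i)$. Choose a unit vector $f$ orthogonal to $v_1,\dots,v_t$, and add the ball with center $y+Mf$ and radius $\rho$. For small $\rho>0$, all earlier answers remain valid and unique. The unique answer at $v_t$ is $y+Mf+\rho v_t$, which fails the test for large $M$. □

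### 5.2. Randomized Methods

**Theorem 5.2.** *Let $d\to\infty$, and let $\epsilon=\epsilon(d)\in(0,1]$ satisfy $\log(1/\epsilon)=o(\log d)$. There is a distribution over uncertainty sets on which every randomized method has*
$$N\ge(1-o(1))\frac{\log d}{\log(1+\epsilon^2)}$$
*with probability $1-o(1)$.*

We hide a random orthonormal frame and reveal one vector per call, as in Woodworth and Srebro (2016) and Carmon et al. (2020). The sharp constant comes from the shape of the body. Each answer has a sizeable component along a frame vector to which the query is almost orthogonal.

*Proof.* Fix $\eta\in(0,1/10]$, and for large $d$ set
$$\beta=(1+5\eta)\epsilon,\qquad n=\Big\lfloor\frac{(1-\eta)\log d}{\log(1+\beta^2)}\Big\rfloor,\qquad a=\frac{9n}{\eta^2\epsilon},\qquad a_k=a(1+\beta^2)^{k/2}.$$

*The instance.* Let $f_1,\dots,f_{n+1}$ be a uniformly random orthonormal frame. A *piece* is a pair $(s,\sigma)$ with *level* $s\in\{1,\dots,n+1\}$ and $\sigma\in\{\pm1\}^s$. For unit vectors $v$, define
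$$y_{s,\sigma}=\sum_{k<s}\sigma_ka_kf_k+(1-\eta)\sigma_sa_sf_s,$$
$$h_{s,\sigma}(v)=v^\top y_{s,\sigma}+(n+2-s)+\zeta_{s,\sigma}(v).$$
Extend these functions, including $\zeta_{s,\sigma}$, positively homogeneously to $\mathbb R^d$.

The terms $\zeta_{s,\sigma}$ serve only to prevent ties. Let $\mathcal P$ be the space of restrictions to the sphere of polynomials of degree at most $n$. Draw the $\zeta_{s,\sigma}$ uniformly from a small ball about $0$ in $\mathcal P$, independently of each other and of the frame. Take the ball so small that every $\zeta$ in it has $|\zeta|\le1/4$ and $\|\nabla\zeta\|\le1$ on the sphere, and that $\|\cdot\|+\zeta$ is convex.

Each $h_{s,\sigma}$ is then the support function of a convex body. Let $\mathcal K$ be the convex hull of these bodies. Its support function $h=\max h_{s,\sigma}$ is positive on the sphere, so $0\in\mathrm{int}(\mathcal K)$. If a single piece attains the maximum at $v$, the answer is unique and equals
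$$z=\nabla h_{s,\sigma}(v),\qquad\|z-y_{s,\sigma}\|\le n+2. \tag{7}$$

*Step 1: answers of level $s\le n$ fail the test.* Suppose that $(s,\sigma)$ is the unique optimal piece at $v$. Compare it with the piece of level $s+1$ that keeps the first $s-1$ signs and takes the last two from $f_s^\top v$ and $f_{s+1}^\top v$. This gives
$$0\ge\eta a_s|f_s^\top v|-1-\tfrac12.$$
So the angle between $v$ and the hyperplane $f_s^\perp$ is at most $\frac\pi2\cdot\frac3{2\eta a}\le\eta\epsilon/3$.

Let $\varphi$ be the angle between $z$ and the same hyperplane. We have $\sum_{k<s}a_k^2\le a_s^2/\beta^2$ and $n+2\le\eta a_s/2$. By (7),
$$\tan\varphi\ge\frac{(1-\eta)a_s-(n+2)}{a_s/\beta+n+2}\ge\beta\,\frac{1-3\eta/2}{1+\eta}\ge(1+\eta)\epsilon.$$
Since $\arctan$ has derivative above $1/3$ on $[0,1.1]$, we get $\varphi>\arctan\epsilon+\eta\epsilon/3$. The triangle inequality for angles yields $\angle(v,z)>\arctan\epsilon$.

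*Step 2: high levels are not optimal.* Suppose that
$$a_k|f_k^\top v|\le1/4\qquad(t\le k\le n+1). \tag{8}$$
If $s>t$ and $\sigma'$ is $\sigma$ without its last sign, then
$$h_{s,\sigma}(v)-h_{s-1,\sigma'}(v)\le\frac\eta4+\frac{1-\eta}4-1+\frac12<0.$$
So no piece of level above $t$ is optimal at $v$.

Now fix the method's random seed. Define a *truncated run* of $n$ calls, continued arbitrarily if the method stops early. Call $t$ returns the gradient of the best piece of level at most $t$, with ties broken in a fixed order.

*Step 3: almost surely, all pieces have distinct values at each query of the truncated run.* Fix the frame. The truncated run is defined for arbitrary $\zeta_{s,\sigma}\in\mathcal P$. By absolute continuity, it suffices to prove the claim when these are independent standard Gaussians in $\mathcal P$.

Condition on the values and gradients of all the $\zeta_{s,\sigma}$ at $v_1,\dots,v_{t-1}$. These data determine $v_t$. They are successive linear observations, each chosen on the basis of earlier ones. So the $\zeta_{s,\sigma}$ are still independent Gaussians, each nondegenerate along the subspace of functions whose values and gradients vanish at those points.

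That subspace contains $\prod_{i<t}(1-v_i^\top v)$, which is nonzero at any new query $v_t$. The values $\zeta_{s,\sigma}(v_t)$ are then independent and have no atoms, so ties have probability zero. A repeated query is covered by induction.

*Step 4: the frame stays hidden.* In the truncated run, $v_t$ is determined by the $\zeta_{s,\sigma}$ and $f_1,\dots,f_{t-1}$. Given these, each $f_k$ with $k\ge t$ is uniform on the unit sphere of a subspace of dimension $D\ge d-n$. Such a vector satisfies $\Pr\{|f_k^\top v_t|>x\}\le2e^{-Dx^2/2}$ (Ball, 1997). Hence (8) holds at $v=v_t$ for all $t\le n$, except with probability at most
$$2n(n+1)\exp\Big(-\frac{d-n}{32a_{n+1}^2}\Big).$$
Here $n$ and $a$ are $d^{o(1)}$, and $a_{n+1}^2\le4a^2d^{1-\eta}$. So this probability tends to zero.

Outside the exceptional events, Steps 2 and 3 show by induction that the true run coincides with the truncated run and has unique answers. By Step 1, all $n$ calls fail. Finally, $\log(1+\beta^2)\le(1+5\eta)^2\tau$, so
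$$n\ge\frac{1-\eta}{(1+5\eta)^2}\cdot\frac{\log d}\tau-1.$$
Letting $\eta$ tend to zero slowly enough completes the proof. □

Some restriction on $\epsilon$ is necessary, by a grid argument of the kind used by Vavasis (1993). Starting from the best point of a $\delta$-net of the sphere, (4) gives $N=O_d(\delta^{1-d}+\delta^2/\epsilon^2)$. For fixed $d$ and suitable $\delta$, this is $o(\epsilon^{-2})$.

## 6. Conclusions

The finite termination theorem of Takeda et al. (2012) can be strengthened to $N\le14d/\epsilon^2$ for $\epsilon\le1$, and for $d\ge4$ only the constant can be improved. A random start replaces $d$ by $\log d$ in expectation. For $d\to\infty$ and $\epsilon=d^{-o(1)}$, no method restricted to the same subproblem improves even the leading constant of that bound over general uncertainty sets.

Our E$\nu$-SVM examples use $\nu=2/m$, and we have not determined the worst case for $\nu$ bounded away from zero. For extended MPM with two ellipsoids of different shapes and $\epsilon\le1/100$, our results place the worst case between the orders $d/\epsilon$ and $d/\epsilon^2$. Closing this gap is left open.
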